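# Random projections of bounded dimension determine polynomial families of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many random directions are needed to decide whether a distribution on a separable Hilbert space belongs to a given family. We call a family polynomial if the moments of its one-dimensional marginals are polynomials in finitely many unconstrained functional parameters, such as mean vectors and covariance operators. These polynomials may depend arbitrarily on further unknown parameters. We show that, among distributions whose marginals have all moments, every such family is determined by a single random projection whose dimension depends only on the number and degrees of the functional parameters. For $m$ non-degenerate functional parameters, dimension $m+1$ suffices and cannot be lowered in general. Under identifiability and rank conditions, a plane suffices.

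We also show that any family with moment-determined marginals and Hausdorff dimension less than $k$ is determined by $k$ random one-dimensional projections. Under closedness and finite-dimensionality conditions, these results give consistent tests, with guaranteed finite-sample level, based on a fixed number of univariate Kolmogorov-Smirnov distances.

*Key words:* Random projections, goodness of fit, semiparametric families, functional data, regular sequences, Hausdorff dimension.

## 1 Introduction

The random projection method replaces a hypothesis on a high-dimensional distribution by a hypothesis on a few random marginals. For a simple hypothesis it rests on the theorem of Cuesta-Albertos, Fraiman and Ransford [10]: under a moment condition, one random direction separates two given distributions. Most hypotheses of interest are composite, and then the member of the family which fits a marginal may change with the direction.

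Cuesta-Albertos, del Barrio, Fraiman and Matrán [9] asked which families can still be recognized. They showed that one direction suffices for the Gaussian family, and that finitely many suffice for certain location-scale families. This leaves out most models for functional data, whose unknowns are functions and operators that cannot be read from the first two moments. Invariance alone does not make one direction enough (Example 3.4), and there are invariant families for which no finite number of independent one-dimensional projections is enough (Example 3.5).

Our goal is to answer the question for a class containing elliptical, skew-normal, mean-variance mixture, factor and finite mixture models with finite moments. These models share the following structure.

Let $\mathbb H$ be a real separable Hilbert space. A *form* of degree $n$ on $\mathbb H$ is the diagonal of a bounded symmetric $n$-linear functional. Let $\mathcal M(\mathbb H)$ be the set of Borel laws whose one-dimensional marginals have all moments. For $Q\in\mathcal M(\mathbb H)$, the closed graph theorem shows that
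$$G_n^Q(x):=\int\langle y,x\rangle^n\,dQ(y)$$
is a form of degree $n$.

A *type* is a tuple $d=(d_1,\dots,d_m)$ of positive integers. A *parameter* of type $d$ is a tuple $p=(p_1,\dots,p_m)$ of forms of these degrees. A *link* of type $d$ is a sequence $F=(F_n)_{n\ge1}$ of real polynomials in $z\in\mathbb R^m$, with $F_n$ homogeneous of degree $n$ when $z_i$ is given degree $d_i$. We say that $(F,p)$ is a *representation* of $Q$, and that $Q$ *has link* $F$, if $Q\in\mathcal M(\mathbb H)$ and
$$G_n^Q(x)=F_n(p_1(x),\dots,p_m(x)),\qquad x\in\mathbb H,\ n\ge1. \tag{1}$$
For a set $\mathcal F$ of links, of finitely many types, the *polynomial family* $\mathcal P(\mathcal F)$ consists of the laws having a link in $\mathcal F$. Weights, mixing laws and other shape parameters only index the links, so they may be infinite-dimensional. In applications $p$ consists of $r$ linear and $s$ quadratic forms, and we then speak of type $[r,s]$.

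A parameter is *non-degenerate* if, for some $b_1,\dots,b_m\in\mathbb H$, the polynomials $t\mapsto p_i(\sum_jt_jb_j)$ have no common zero in $\mathbb C^m\setminus\{0\}$. For linear forms this means linear independence.

Directions will be drawn from a *dissipative* measure $\mu$ (Definition 2.1), for instance a non-degenerate Gaussian one. For $h=(h_1,\dots,h_k)$, let $Q_h$ be the joint law of $(\langle Y,h_i\rangle)_{i\le k}$, where $Y$ has law $Q$.

**Theorem 1.1** *There are integers $K(d)$, depending only on the type, with $K([r,s])=2^s(r+4s)+1$, for which the following holds. Let $\mu$ be dissipative, $Q\in\mathcal M(\mathbb H)$ and $k\le\dim\mathbb H$. For $\mu^k$-a.e. $h$, simultaneously for all links $F$ of all types $d=(d_1,\dots,d_m)$:*

*(a) If $k\ge m+1$ and $Q_h$ has a representation with link $F$ and a non-degenerate parameter, then so has $Q$.*

*(b) If $k\ge K(d)$, then $Q$ has link $F$ if and only if $Q_h$ has link $F$.*

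Thus a whole mean function or covariance operator counts as one parameter, and shape parameters do not count at all. No identifiability is assumed. The number $m+1$ cannot be lowered in general. We make no optimality claim for $K([r,s])$ when $s\ge1$. Note that (1) places no sign constraint on the forms.

Two further results complete the picture. Theorem 3.2 shows that $k=2$ suffices under identifiability and rank conditions. Theorem 3.8 treats families with no algebraic structure: if the marginals are determined by their moments, any number of one-dimensional projections exceeding the Hausdorff dimension of the family suffices.

The Cramér-Wold theorems for elliptical laws and mixtures in [13,14] compare two laws already known to be in the family, using a number of lines that grows with the dimension. Polynomial moments and low-dimensional projections were used for estimation in [5]. The closest result to Theorem 1.1 is algebraic. Building on Draisma's theorem [11], Blatter [6] proved that a tensor lies in the image of a fixed polynomial transformation if *all* its projections to some fixed dimension do. That dimension depends on the transformation. Here one random projection decides infinitely many moment equations at once, with continuous solutions on $\mathbb H$ and a dimension independent of the link. Our use of a fixed finite-dimensional subspace is akin to the shift in [11], and the passage from (a) to (b) uses the small subalgebras of Ananyan and Hochster [2,3]. Theorem 3.8 is related to the probabilistic embedding theorem for linear maps in [4], whose covering argument it shares, and to the results on identification from random measurements in [1,17].

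Section 2 shows that one additional random direction decides whether a representation extends from a subspace to $\mathbb H$. Section 3 applies this to families, and Section 4 builds the tests. The bounds on small subalgebras are in an appendix.

We write $x_V$ and $Q_V$ for the orthogonal projections of a vector and of a law on a subspace $V$, and $Q_x$ for the law of $\langle Y,x\rangle$. A polynomial on $\mathbb H$ is a finite sum of forms and constants. The analogue of $\mathcal P(\mathcal F)$ on $\mathbb R^k$ is $\mathcal P_k(\mathcal F)$. A matrix $T\in GL_k(\mathbb R)$ acts on $\mathbb H^k$ by $(Th)_i=\sum_jT_{ij}h_j$. Projections of Borel subsets of products of Polish spaces will be called Souslin sets. They are universally measurable.

## 2 Determination of a representation

The following notion comes from [9], where it includes a further condition that we do not need.

**Definition 2.1** *The law of an $\mathbb H$-valued random element $U$ is dissipative if there are finite-dimensional subspaces $V_1\subset V_2\subset\cdots$, with dense union, such that for every $N$ the conditional law of $U_{V_N}$ given $U_{V_N^\perp}$ is absolutely continuous with respect to Lebesgue measure on $V_N$.*

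From now on $\mu$ is dissipative and the $V_N$ are fixed.

**Lemma 2.2** *(i) A non-zero polynomial on $\mathbb H^k$ is non-zero $\mu^k$-a.e.*

*(ii) Let $A\subset\mathbb H^k$ be a Souslin set. Assume that, for every $b\in\mathbb H^{k-1}$, the section $\{v:(b,v)\in A\}$ lies in a countable union of zero sets of non-zero polynomials. Then $\mu^k\{h:Th\in A\}=0$ for every $T\in GL_k(\mathbb R)$.*

PROOF.- Let $\lambda$ be dissipative and let $f\ne0$ be a polynomial. The sets $Z_N=\{x:f\equiv0\text{ on }x+V_N\}$ decrease to the empty set, by density and continuity. On a coset of $V_N$ outside $Z_N$, the zeros of $f$ form a Lebesgue null set. Hence $\lambda(f=0)\le\lambda(Z_N)\to0$. Since $\mu^k$ is dissipative with respect to the spaces $V_N^k$, (i) follows.

The law of $(b,v)=Th$ is also dissipative, because $T$ acts invertibly on $V_N^k$ and on its orthogonal complement. Therefore $v_{V_N}$ has a conditional density given $(b,v_{V_N^\perp})$, for every $N$. This says that the conditional law of $v$ given $b$ is almost surely dissipative. By the first paragraph it gives no mass to the section of $A$, and (ii) follows by integration. $\square$

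We recall two algebraic facts. First, $p$ is non-degenerate exactly when the resultant $\mathrm{Res}(p;b)$ of the polynomials $p_i(\sum_jt_jb_j)$ is non-zero for some $b$. The resultant is a polynomial in their coefficients [8, Chapter 3].

Second, on a finite-dimensional space $B$, non-degeneracy means that the complex zero set of $p$ has codimension $m$. Equivalently, $p$ is a regular sequence in the polynomial ring $\mathbb R[B]$. The quotient $\mathbb R[B]/(p)$ then has Hilbert series $\prod_i(1-t^{d_i})/(1-t)^{\dim B}$ [16, Section 3]. If the homogeneous polynomials $e_0=1,e_1,\dots$ give a basis of this quotient, then
$$\text{the products } e_a\,p^\alpha,\ \alpha\in\mathbb Z_+^m,\ \text{ form a linear basis of }\mathbb R[B]. \tag{2}$$
Indeed, they span by induction on the degree, and the Hilbert series shows that their number in each degree is the right one.

In polynomials in $(x,z)\in B\times\mathbb R^m$, we give $x$ degree $1$ and $z_i$ degree $d_i$. A homogeneous polynomial of negative degree is zero.

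**Lemma 2.3** *Let $p$ be a non-degenerate parameter on a finite-dimensional space $B$, let $F$ be a link of the same type, and let $j\ge0$. Let $u_i\in\mathbb R[B]$ be homogeneous of degree $d_i-j$, and assume that*
$$C_n(p)+\nabla F_n(p)\cdot u=0,\qquad n\ge1,$$
*for some polynomials $C_n$. Then there are polynomials $\Xi_i(x,z)$, homogeneous of degree $d_i-j$, such that*
$$\Xi(x,p(x))=u(x),\qquad C_n(z)+\nabla F_n(z)\cdot\Xi(x,z)=0\quad\text{for all }x,z,n.$$

PROOF.- Let $W$ be the span of the polynomials $e_a(x)z^\alpha$. By (2), the substitution $z=p(x)$ is a degree-preserving bijection from $W$ onto $\mathbb R[B]$. Let $\Xi_i\in W$ correspond to $u_i$. The polynomial $C_n+\nabla F_n\cdot\Xi$ belongs to $W$ and is mapped to zero, so it vanishes. $\square$

For the rest of this section fix $Q\in\mathcal M(\mathbb H)$, put $G=(G^Q_n)_n$, and let $B\subset\mathbb H$ be a finite-dimensional subspace. A *representation on $B$* is a pair $(F,p)$, with $p$ a parameter on $B$, such that $F\circ p=G$ on $B$. It *extends* to a closed subspace $B'\supset B$ if there is a representation $(F,p')$ on $B'$ with $p'|_B=p$. It is called non-degenerate if $p$ is.

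There may be uncountably many representations on $B$. The next lemma, proved by the classical homotopy method, reduces the non-degenerate ones to finitely many.

**Lemma 2.4** *The non-degenerate representations of a given type on $B$ split into finitely many classes, such that two representations in the same class extend to exactly the same subspaces.*

PROOF.- For non-degenerate $p$, the monomials $p^\alpha$ are linearly independent by (2). Hence $p$ determines $F$. Moreover, $p$ occurs in a representation exactly when, for every $n$, the form $G_n|_B$ and the $p^\alpha$ of degree $n$ are linearly dependent. These conditions define an algebraic set, and non-degeneracy is a Zariski open condition. The set of parameters under consideration is therefore semialgebraic, and so is a finite disjoint union of connected smooth manifolds [7, Section 2.9]. These manifolds are the classes.

Let $(F^t,p^t)$, $t\in[0,1]$, be a path in one class, with $p^t$ smooth in $t$. By Cramer's rule each $F^t_n$ is smooth in $t$. Differentiating $F^t\circ p^t=G$ and applying Lemma 2.3 with $j=0$ gives $\Xi^t$ such that
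$$\Xi^t(x,p^t(x))=\dot p^t(x),\qquad \dot F_n^t(z)+\nabla F^t_n(z)\cdot\Xi^t(x,z)=0. \tag{3}$$
The construction of $\Xi^t$ uses (2) only in degrees up to $\max_id_i$. In those degrees, a choice of the $e_a$ valid at one point remains valid on an interval $I$ around it, because (2) is an open condition and the Hilbert series is constant. On $I$ we can thus take $\Xi^t$ continuous in $t$. It suffices to compare two points $t_0,t_1\in I$.

Consider the differential equation
$$\dot\Theta^t=\Xi^t(x,\Theta^t),\qquad\Theta^{t_0}(x,z)=z.$$
By homogeneity, $\Xi_i^t$ is a linear combination of the $z_l$ with $d_l=d_i$, plus a polynomial in $x$ and the $z_l$ with $d_l<d_i$. Solving in order of increasing degree, we only meet linear equations. Hence the solution exists on $I$, and $\Theta^t_i$ is a homogeneous polynomial of degree $d_i$ in $(x,z)$. By (3) and uniqueness,
$$F^t(\Theta^t(x,z))=F^{t_0}(z),\qquad\Theta^t(x,p^{t_0}(x))=p^t(x).$$
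Consequently, if $p'$ extends $(F^{t_0},p^{t_0})$ to $B'$, then $y\mapsto\Theta^{t_1}(y_B,p'(y))$ extends $(F^{t_1},p^{t_1})$ to $B'$. The roles of $t_0$ and $t_1$ are symmetric. $\square$

Call $z$ a *non-singular point* of $F$ if the vectors $\nabla F_n(z)$, $n\ge1$, span $\mathbb R^m$. A representation $(F,p)$ is *non-singular* if $p(x)$ is such a point for some $x$.

**Proposition 2.5** *Let $(F,p)$ be a representation on $B$ which is non-degenerate or non-singular. If it does not extend to $\mathbb H$, then the vectors $v$ for which it extends to $B+\mathbb Rv$ lie in the zero set of a non-zero polynomial on $\mathbb H$.*

PROOF.- Let $D=\max_id_i$. For $1\le j\le D$, let $U_j$ be the finite-dimensional space of tuples $(u_i)_{i\le m}$ with $u_i\in\mathbb R[B]$ homogeneous of degree $d_i-j$. Call
$$q=p+q^{(1)}+\dots+q^{(D)},\qquad q^{(j)}\in U_j,$$
a *$v$-solution* if $F(q(x))=G(x+v)$ for all $x\in B$. If $p'$ extends the representation to $B+\mathbb Rv$, then $x\mapsto p'(x+v)$ is a $v$-solution. We will construct a candidate, polynomial in $v$, which is a $v$-solution whenever one exists.

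The terms of degree $n-j$ in $x$ in the equation $F_n(q(x))=G_n(x+v)$ give
$$\nabla F_n(p)\cdot q^{(j)}=G_{n,j}(v)-R_{n,j}(q^{(1)},\dots,q^{(j-1)}). \tag{4}$$
Both sides are homogeneous polynomials on $B$. The coefficients of $G_{n,j}(v)$ are forms of degree $j$ in $v$. The map $R_{n,j}$ is polynomial, and homogeneous of degree $j$ when $q^{(l)}$ is given degree $l$.

For $u\in U_j$ put $L_ju=(\nabla F_n(p)\cdot u)_{n\le n_0}$. Since the $U_j$ are finite-dimensional, we can choose $n_0$ so that $L_ju=0$ implies $\nabla F_n(p)\cdot u=0$ for all $n$. Choose linear maps $\Lambda_j$ with $L_j\Lambda_jL_j=L_j$, and define recursively
$$P_j(v)=\Lambda_j\Big(G_{n,j}(v)-R_{n,j}(P_1(v),\dots,P_{j-1}(v))\Big)_{n\le n_0}.$$
Then $P_j$ is a $U_j$-valued form of degree $j$ on $\mathbb H$.

Let $q$ be a $v$-solution with $q^{(l)}=P_l(v)$ for $l<j$. We claim that there is a $v$-solution for which this holds for $l\le j$. By (4), $P_j(v)=\Lambda_jL_jq^{(j)}$. Hence $u=P_j(v)-q^{(j)}$ satisfies $\nabla F_n(p)\cdot u=0$ for all $n$. In the non-singular case $u$ vanishes on a non-empty open set, so $u=0$ and the claim holds.

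In the non-degenerate case, take $\Xi$ from Lemma 2.3, with $C_n=0$. The derivation $\delta=\sum_i\Xi_i\,\partial/\partial z_i$ lowers degrees by $j\ge1$ and annihilates every $F_n$. The series $e^\delta$ is therefore finite on each polynomial, and defines an algebra automorphism fixing every $F_n$. The polynomials $\Theta_i=e^\delta z_i$ satisfy
$$F(\Theta(x,z))=F(z),\qquad\Theta_i=z_i+\Xi_i+(\text{terms of degree}\le d_i-2j).$$
As the part of $q_i$ of degree $d_i$ is $p_i$, we get
$$\Theta_i(x,q(x))=q_i(x)+u_i(x)+(\text{terms of degree}<d_i-j).$$
Thus $\Theta(x,q(x))$ is a $v$-solution with the claimed property.

By induction, $P(x,v):=p(x)+\sum_jP_j(v)(x)$ is a $v$-solution whenever one exists. So the polynomials
$$v\mapsto F_n(P(x,v))-G_n(x+v),\qquad n\ge1,\ x\in B,$$
vanish at every $v$ for which the representation extends to $B+\mathbb Rv$. If they were all identically zero, the parameter $y\mapsto P(y_B,y-y_B)$ would extend the representation to $\mathbb H$. $\square$

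## 3 Families of distributions

Polynomial families are invariant under all bounded linear maps of $\mathbb H$. We treat them first, and then turn to families with no invariance.

### 3.1 Invariant families

PROOF OF THEOREM 1.1.- (a) There are countably many types, so we fix one with $m<k$. Let $\mathcal G$ be the set of links of this type with which $Q$ has a non-degenerate representation.

The links of a given type form a Polish space under convergence of coefficients, and $\mathcal G$ is a Borel subset. To see this, let $M\in\mathbb N$ and let $b$ belong to a countable dense subset of $\mathbb H^m$. Consider the links for which (1) holds with some $p$ satisfying $\sup_{\|x\|\le1}|p(x)|\le M$ and $|\mathrm{Res}(p;b)|\ge1/M$. They form a closed set, because a bounded sequence of forms has a subsequence converging pointwise to a form. The union of these sets is $\mathcal G$.

Let $A$ be the set of linearly independent $h\in\mathbb H^k$ for which there is a representation on $\mathrm{span}(h_1,\dots,h_k)$, with link outside $\mathcal G$, whose restriction to $B=\mathrm{span}(h_1,\dots,h_{k-1})$ is non-degenerate. Writing the parameter in the basis $h$ shows that $A$ is a Souslin set.

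Fix $h_1,\dots,h_{k-1}$, and choose one representative of each class in Lemma 2.4. If $h\in A$, the restricted representation extends to $B+\mathbb Rh_k$ but not to $\mathbb H$. The same is then true of its representative. By Proposition 2.5, $h_k$ lies in one of finitely many zero sets of non-zero polynomials. Lemma 2.2 now shows that, for $\mu^k$-a.e. $h$, the $h_i$ are linearly independent and
$$Th\notin A\quad\text{for every }T\in GL_k(\mathbb Q).$$

Take such an $h$, and let $(F,p)$ be a non-degenerate representation of $Q_h$. Since $G^{Q_h}(t)=G^Q(\sum_it_ih_i)$, it is a representation on the span of $h$. The polynomial $\mathrm{Res}(p;\cdot)$ is non-zero at some $m$-tuple of rational vectors. These are linearly independent, so they are the first $m$ rows of some $T\in GL_k(\mathbb Q)$. As $m<k$ and $Th\notin A$, we conclude that $F\in\mathcal G$.

(b) A representation of $Q$ always restricts to one of $Q_h$. Conversely, take $h$ satisfying (a), and let $(F,p)$ represent $Q_h$. By Lemma 5.1 we can write $p=\Phi\circ g$, where $g$ is a non-degenerate parameter on $\mathbb R^k$ with fewer than $K(d)\le k$ components. Then $(F\circ\Phi,g)$ is a non-degenerate representation of $Q_h$. The link $F\circ\Phi$ depends on $h$, but (a) holds for all links at once. So $Q$ has a representation $(F\circ\Phi,g')$, and $(F,\Phi\circ g')$ is a representation with link $F$. $\square$

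There is also a converse to (a). By Lemma 2.2(i) applied to the resultant, a given non-degenerate representation of $Q$ almost surely restricts to a non-degenerate representation of $Q_h$.

**Example 3.1** Let $(\xi,\eta)\in\mathbb R^r\times[0,\infty)^s$ have all moments. Let $\Gamma_1,\dots,\Gamma_s$ be centered Gaussian elements with covariances $S_j$, independent of each other and of $(\xi,\eta)$. For $a_i\in\mathbb H$, the law of
$$Y=\sum_{i=1}^r\xi_ia_i+\sum_{j=1}^s\sqrt{\eta_j}\,\Gamma_j$$
satisfies (1) with $p(x)=(\langle a_i,x\rangle,\langle S_jx,x\rangle)_{i,j}$ and
$$F_n(z,w)=E\big(\xi\cdot z+\sqrt{\eta\cdot w}\,Z\big)^n,$$
where $Z$ is an independent standard normal variable. This is a polynomial because the odd moments of $Z$ vanish. The law of $(\xi,\eta)$ may be left unspecified.

Skew-normal laws and normal mean-variance mixtures have type $[2,1]$. Factor models with $r$ factors, an intercept and Gaussian noise have type $[r+1,1]$. Elliptical laws with all moments have the links $E(z+\sqrt w\,\xi)^n$, with $\xi$ symmetric, of type $[1,1]$. Finite mixtures are obtained by joining the parameters and averaging the links.

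The parameter above is non-degenerate if the $a_i$ are linearly independent and no non-trivial combination of the $S_j$ has finite rank. Indeed, by compactness of the unit sphere of coefficients, all such combinations have rank above $4s$ on some finite-dimensional subspace orthogonal to the $a_i$, and the rank bound in the proof of Lemma 5.1 applies.

Since (1) allows indefinite quadratic forms, the polynomial family defined by these links may be larger than the one obtained with $S_j\ge0$. Our results concern the former. $\square$

The dimension drops to two when one marginal identifies the link. Call a Borel set $\mathcal F$ of links *identified* if, for every real sequence $c$, at most countably many $F\in\mathcal F$ take the value $c$ at a non-singular point.

**Theorem 3.2** *Let $\mathcal F$ be identified, $Q\in\mathcal M(\mathbb H)$ and $\dim\mathbb H\ge2$. For $\mu^2$-a.e. $h$, if $Q_h$ has a non-singular representation with a link $F\in\mathcal F$, then $Q$ has link $F$.*

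PROOF.- Let $A$ be the set of linearly independent pairs $(b,v)$ whose span carries a representation $(F,p)$ such that $F\in\mathcal F$, the point $p(b)$ is non-singular, and $F$ is not a link of $Q$. As before, the links of $Q$ form a Borel set and $A$ is a Souslin set.

A representation on $\mathbb Rb$ is determined by $F$ and $z=p(b)$, and it satisfies $F(z)=G^Q(b)$. For fixed $b$, only countably many $F\in\mathcal F$ admit a non-singular solution $z$. For each of them the non-singular solutions are isolated, by the inverse function theorem. Proposition 2.5 and Lemma 2.2 show that, almost surely, $Th\notin A$ for all $T\in GL_2(\mathbb Q)$.

If $(F,p)$ is a non-singular representation of $Q_h$, then $p(t)$ is non-singular on a non-empty open set of $t$, hence at some rational $t\ne0$. Taking $t$ as the first row of $T$ gives the result. $\square$

The moment assumption on $Q$ can be removed at a small cost.

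**Proposition 3.3** *Let $Q$ be any Borel law on $\mathbb H$. Let $\mathcal R$ be one of the following sets of pairs $(F,p)$ on $\mathbb R^k$: the non-degenerate ones with $m<k$; those with $K(d)\le k$; or, if $k=2$, the non-singular ones with link in a given identified set. For $\mu^k$-a.e. $h$, if $Q_h$ has a representation $(F,p)\in\mathcal R$, then every $Q_{V_N}$ has link $F$.*

*In that case $Q\in\mathcal P(\mathcal F)$ whenever $F\in\mathcal F$ and either $\dim\mathbb H<\infty$ or $\mathcal P(\mathcal F)$ is weakly closed.*

PROOF.- Fix $N$. The exceptional $h$ form a Souslin set. Write $h_i=x_i+y_i$, with $x_i\in V_N$ and $y_i\in V_N^\perp$. It suffices to show that, for fixed $y_1,\dots,y_k$, the exceptional $x\in V_N^k$ form a Lebesgue null set.

Let $E$ be the linear space of vectors along which $Q$ has all moments. An exceptional $h$ belongs to $E^k$. So the exceptional $x$ lie in a proper affine subspace unless $E$ contains $V_N$ and all the $y_i$, which we now assume.

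The law $Q'$ of $(Y_{V_N},\langle Y,y_1\rangle,\dots,\langle Y,y_k\rangle)$ on $W=V_N\times\mathbb R^k$ has all moments. Moreover $Q_h=Q'_{h'(x)}$, where $h_i'(x)=(x_i,\varepsilon_i)$ and $(\varepsilon_i)$ is the canonical basis of $\mathbb R^k$. Consider the set of $h'\in W^k$ for which $Q'_{h'}$ has a representation in $\mathcal R$ whose link is not a link of $Q'$. It is invariant under $GL_k(\mathbb R)$, and it is Lebesgue null by Theorem 1.1 or 3.2. The map $(T,x)\mapsto Th'(x)$ is a diffeomorphism onto an open subset of $W^k$. Hence $h'(x)$ avoids this set for almost every $x$. Every link of $Q'$ is a link of $Q_{V_N}$, which proves the first assertion.

The second holds because $Q_{V_N}\to Q$ weakly, with eventual equality in finite dimension. $\square$

Next we show that one-dimensional projections cannot play the same role.

**Example 3.4** Let $X=(X_1,X_2)$ have independent coordinates, with $X_1$ standard normal and $X_2$ uniform on $\{-1,1\}$. Let $Y$ be standard normal in $\mathbb R^2$. If the first coordinate of $h\in\mathbb R^2$ is non-zero, choose $y=(\pm\|h\|,0)$ with $\langle h,y\rangle>0$. The matrix
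$$M=I-\frac{hh'}{\|h\|^2}+\frac{yy'}{\langle h,y\rangle}$$
is positive definite and $Mh=y$. Thus $\langle MX,h\rangle$ and $\langle Y,h\rangle$ have the same law. Yet no invertible affine image of $X$ is Gaussian. So Proposition 3.2 of [9], on general location-scatter families, needs an additional hypothesis. This does not affect the Gaussian case. $\square$

**Example 3.5** Let $F_n(z)$, $z\in\mathbb R^m$, be the $n$-th moment of $N(0,|z|^2)$. This link has type $[m,0]$ and defines the centered Gaussian laws of rank at most $m$. Let $Q$ be centered, Gaussian and of full support, with $\dim\mathbb H>m$. Then $Q$ is not in the family, but almost every $m$-dimensional projection of $Q$ has a non-degenerate representation with link $F$. Hence $m+1$ is optimal in Theorem 1.1(a), and so is $K([m,0])=m+1$. For $m=1$, the example shows that the plane in Theorem 3.2 cannot be replaced by a line.

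If $m=1$ and $\dim\mathbb H=\infty$, no finite number of independent one-dimensional projections suffices. Indeed, for linearly independent $h_1,\dots,h_J$ there is $a\in\mathbb H$ with $\langle a,h_j\rangle^2=G^Q_2(h_j)$ for all $j$. $\square$

**Example 3.6** Let $\mathcal F$ consist of the links with generating functions
$$1+\sum_{n\ge1}F_n(z,w)\frac{t^n}{n!}=\sum_{j=1}^{c'}\pi_j\exp(z_jt+w_jt^2/2),$$
where $c'\le c$ and the $\pi_j$ are positive weights adding up to one. Then $\mathcal P(\mathcal F)$ is the family of mixtures of at most $c$ Gaussian laws, possibly degenerate.

To check this, note first that the family of such mixtures is weakly closed. In a convergent sequence, components whose weights stay away from zero are tight, and their limits are Gaussian. Next, a marginal of a law in $\mathcal P(\mathcal F)$ has characteristic function $\sum_j\pi_j\exp(iz_jt-w_jt^2/2)$, whose boundedness forces $w_j\ge0$. So all finite-dimensional projections of the law are Gaussian mixtures, and by closedness so is the law.

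The functions $\exp(zt+wt^2/2)$, for distinct pairs $(z,w)$, are linearly independent over the polynomials, as one sees by letting $t\to\infty$. Hence a point is non-singular exactly when its pairs $(z_j,w_j)$ are distinct, and at such a point the moments determine the weights up to order. So $\mathcal F$ is identified. After merging equal components, every law in $\mathcal P_2(\mathcal F)$ has a non-singular representation. By Proposition 3.3, one random plane determines this family among all Borel laws, whatever $c$ is. $\square$

### 3.2 Non-invariant families

We now drop the algebraic structure and use only one-dimensional marginals. Hausdorff dimension will refer to the bounded Lipschitz metric
$$\beta(P,P')=\sup\Big\{\Big|\int f\,d(P-P')\Big|:\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$
A family with a locally Lipschitz parametrization by a subset of $\mathbb R^l$ has dimension at most $l$.

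**Lemma 3.7** *Let $g$ be a polynomial of degree at most $n$ on $\mathbb R^N$ and let $\rho,\epsilon>0$. For every coordinate $l$, the set*
$$\{x:\ |x|\le\rho,\ |g(x)|\le\epsilon,\ |\partial_lg(x)|\ge1/\rho\}$$
*has Lebesgue measure at most $C(n,N,\rho)\,\epsilon$.*

PROOF.- On a line parallel to the $l$-th axis, the last condition defines at most $2n$ intervals. On each of them $g$ is monotone, and $|g|\le\epsilon$ on a set of length at most $2\rho\epsilon$. Apply Fubini's theorem. $\square$

**Theorem 3.8** *Let $\mathcal P\subset\mathcal M(\mathbb H)$ have Hausdorff dimension less than $k$. Assume that the one-dimensional marginals of its members are determined by their moments. Let $Q$ be any Borel law on $\mathbb H$. Then, for $\mu^k$-a.e. $h$, no $P\in\mathcal P\setminus\{Q\}$ satisfies $P_{h_i}=Q_{h_i}$ for all $i\le k$.*

PROOF.- Let $E$ be the Borel linear space of vectors along which $Q$ has all moments. Only $h\in E^k$ need be considered. If some $V_N\not\subset E$, then $\mu(E)=0$ and there is nothing to prove. So assume that $E$ contains every $V_N$.

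If $P\in\mathcal P$ has the same moments as $Q$ along all vectors of $\bigcup_NV_N$, the corresponding marginals coincide. Then $P=Q$, by continuity of characteristic functions.

Take a Borel set of laws $\mathcal P'\supset\mathcal P$ with the same dimension as $\mathcal P$, and $\gamma<1$ such that $k\gamma$ exceeds this dimension. Then $\mathcal P\setminus\{Q\}$ is covered by countably many Borel sets
$$\mathcal C=\Big\{P\in\mathcal P':\ \sup_{\|x\|\le1}\int|\langle y,x\rangle|^j\,dP(y)\le M,\ \ G_n^P\not\equiv G_n^Q\text{ on }V_N\Big\},$$
where $1-n/j\ge\gamma$. Fix one of them. The $h\in E^k$ at which some $P\in\mathcal C$ matches $Q$ form a Souslin set. So we may fix $y_i\in E\cap V_N^\perp$, write $h_i=x_i+y_i$, and prove that the matching $x\in V_N^k$ form a Lebesgue null set.

For $P\in\mathcal C$, the function
$$f_{P,i}(u)=(G_n^P-G_n^Q)(u+y_i),\qquad u\in V_N,$$
is a polynomial whose part of degree $n$ is non-zero. For fixed $w\in\mathbb H$, truncation of $\langle\cdot,w\rangle$ at $\pm R$, with $R\ge1/2$, gives
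$$|G_n^P(w)-G_n^{P'}(w)|\le C\big(R^n\beta(P,P')+R^{n-j}\big),\qquad P,P'\in\mathcal C.$$
Take $R=\beta(P,P')^{-1/j}$ and interpolate at finitely many points. It follows that the coefficients of $f_{P,i}-f_{P',i}$ are bounded by $C\beta(P,P')^\gamma$.

If $P$ matches $Q$, then $f_{P,i}(x_i)=0$ for every $i$. Consider a derivative of lowest order that does not vanish at $x_i$. It provides a multi-index $\alpha_i$ and a coordinate $l_i$ such that $g_{P,i}=\partial^{\alpha_i}f_{P,i}$ satisfies
$$g_{P,i}(x_i)=0,\qquad|\partial_{l_i}g_{P,i}(x_i)|\ge2/\rho,\qquad|x_i|\le\rho,\qquad i\le k, \tag{5}$$
for some integer $\rho$. There are countably many choices of the $\alpha_i$, the $l_i$ and $\rho$, so we fix them.

Given a small $\epsilon>0$, cover $\mathcal C$ by balls with centers $P^a\in\mathcal C$ and radii $\delta_a$ such that $\sum_a\delta_a^{k\gamma}<\epsilon$. If (5) holds for some $P$ in the $a$-th ball, then
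$$|g_{P^a,i}(x_i)|\le C\delta_a^\gamma,\qquad|\partial_{l_i}g_{P^a,i}(x_i)|\ge1/\rho,\qquad i\le k.$$
By Lemma 3.7, such $x$ form a set of measure at most $C\delta_a^{k\gamma}$. The total is at most $C\epsilon$, with $C$ independent of $\epsilon$. $\square$

The strict inequality is needed. Translates of a law along a proper $k$-dimensional subspace are not determined by $k$ projections [9, Proposition 3.11].

## 4 Goodness-of-fit tests

Let $\mathbb P_n$ be the empirical law of $n$ i.i.d. observations from $Q$. Let $g_1,\dots,g_J$ be directions drawn independently of the data, and let $d_{KS}$ be the Kolmogorov-Smirnov distance. We reject $H_0\colon Q\in\mathcal P$ when
$$D_n:=\inf_{P\in\mathcal P}\max_{j\le J}d_{KS}\big((\mathbb P_n)_{g_j},P_{g_j}\big)>c_n:=\sqrt{\frac{\log(2J/\alpha)}{2n}}.$$
By Example 3.5, independent directions may fail for every $J$. The remedy is to draw all the directions inside one random subspace. We consider two settings.

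**(I)** $\mathcal P$ is weakly compact, has Hausdorff dimension less than $J$, and has moment-determined marginals. The $g_j$ are i.i.d. with law $\mu$.

**(II)** $\mathcal P=\mathcal P(\mathcal F)$, and $k\le\min(J,\dim\mathbb H)$ satisfies the following two conditions.

- Either $k\ge K(d)$ for all types in $\mathcal F$, or $k=2$, $\mathcal F$ is identified, and every law in $\mathcal P_2(\mathcal F)$ has a non-singular representation with link in $\mathcal F$.
- $\mathcal P_k(\mathcal F)$ is weakly closed, has Hausdorff dimension less than $J$, and has moment-determined marginals.

In this setting $g_j=\sum_{i\le k}t_{ji}h_i$, where $h$ has law $\mu^k$ and the $t_{ji}$ are standard normal, independent of each other and of $h$.

**Theorem 4.1** *The test has level at most $\alpha$, for every $n$ and all directions. Let $Q\notin\mathcal P$, and assume (I) or (II). In case (II), assume also that $Q\in\mathcal M(\mathbb H)$ or that $\mathcal P$ is weakly closed. Then, for almost every choice of the directions, there is $\Delta>0$ such that the probability of accepting $H_0$ is at most*
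$$2J\exp\{-2n(\Delta-c_n)^2\}$$
*whenever $c_n<\Delta$.*

PROOF.- Put
$$\Delta=\inf_{P\in\mathcal P}\max_jd_{KS}(Q_{g_j},P_{g_j}),\qquad S_n=\max_jd_{KS}((\mathbb P_n)_{g_j},Q_{g_j}).$$
Then $|D_n-\Delta|\le S_n$. By the Dvoretzky-Kiefer-Wolfowitz inequality with Massart's constant [15], the event $S_n\ge\epsilon$ has probability at most $2Je^{-2n\epsilon^2}$. Under $H_0$ we have $\Delta=0$, which gives the level. It remains to prove that $\Delta>0$ almost surely under the alternative.

In case (I), $\Delta=0$ and compactness would give $P\in\mathcal P$ with $P_{g_j}=Q_{g_j}$ for all $j$. Theorem 3.8 excludes this almost surely.

In case (II), Theorem 1.1, Theorem 3.2 or Proposition 3.3 gives $Q_h\notin\mathcal P_k(\mathcal F)$ almost surely. Fix such an $h$. If $\Delta=0$, there is a sequence in $\mathcal P_k(\mathcal F)$ whose marginals along the vectors $t_j=(t_{ji})_i$ converge to those of $Q_h$. The $t_j$ span $\mathbb R^k$ almost surely, so the sequence is tight. Any limit point belongs to $\mathcal P_k(\mathcal F)$ and matches $Q_h$ along every $t_j$. By Theorem 3.8, applied in $\mathbb R^k$, this has probability zero. $\square$

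The value of $\Delta$ depends on the alternative and on the directions, so the theorem makes no claim of uniform power.

As an illustration, consider the mixtures in Example 3.6. On $\mathbb R^2$ they have a Lipschitz parametrization by the weights, the means and triangular square roots of the covariances, that is, by $6c-1$ numbers. Hence $6c$ univariate projections inside one random plane give a test for mixtures of at most $c$ Gaussian processes, with unknown weights, means and covariances. This test is almost surely consistent against each Borel alternative.

## 5 Appendix: Small subalgebras

The following lemma is due in essence to Ananyan and Hochster [2,3]. We include the derivation because we need it over the reals, with an explicit bound in degree two.

**Lemma 5.1** *For every type $d$ there is $K(d)$ with the following property. Every parameter $p$ of type $d$ on a finite-dimensional real space can be written as $p=\Phi\circ g$, where $g$ is a non-degenerate parameter with fewer than $K(d)$ components, and $\Phi_i$ is a polynomial, homogeneous of degree $d_i$ for the type of $g$. One can take $K([r,s])=2^s(r+4s)+1$.*

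PROOF.- It suffices to find $g$ with $p_i\in\mathbb R[g]$, since we can then take homogeneous parts. If the procedures below end with no forms, we take $g$ to be a single coordinate.

For general $d$ we use [12, Theorem 1.6], which gives the following. For every type there is $N$ such that real forms of that type are a regular sequence, unless some non-trivial homogeneous linear combination of them is a sum of at most $N$ products of two forms of positive degree. In the latter case we replace one of the forms involved by the factors, which have lower degree. The algebra generated does not decrease. The vector counting the forms of each degree, read from the highest degree down, decreases lexicographically, and it has finitely many possible successors. Induction along this well-order gives $K(d)$.

For type $[r,s]$, suppose that we have $\rho$ independent linear forms $u_i$ and $\sigma$ quadratic forms $q_j$ which together are degenerate. Then $\sigma\ge1$. Let $W$ be the common kernel of the $u_i$, and put $\kappa=\dim W$. The complex zero set of the $q_j|_W$ has a component $Z$ of dimension at least $\kappa-\sigma+1$.

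At a smooth point $x$ of $Z$, the $\sigma$ differentials vanish on the tangent space, so they are linearly dependent. Hence $x$ lies in the kernel of $\sum_j\lambda_jq_j|_W$ for some $\lambda\in\mathbb C^\sigma\setminus\{0\}$. If $\tau$ is the least rank of these combinations, counting dimensions gives
$$\kappa-\sigma+1\le(\sigma-1)+(\kappa-\tau),$$
that is, $\tau\le2\sigma-2$. Taking a real or imaginary part, we find a non-trivial real combination $w$ of the $q_j$ with rank at most $4\sigma-4$ on $W$.

We can write $w(x)=w(x_W)+\sum_iu_i(x)y_i(x)$, with linear forms $y_i$. So one of the $q_j$ can be removed at the cost of adding at most $\rho+4\sigma-4$ linear forms. We then discard linearly dependent ones. This step at most doubles $\rho+4\sigma$, and it occurs at most $s$ times. The final parameter is non-degenerate and has at most $2^s(r+4s)$ components. $\square$
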